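# How Many Replicas Detect Entangled Choice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashaev, Plávala, and Aguiar (2024) test whether two decision makers choose separately by extending their joint choice rule to $m$ virtual replicas of one of them, where $m$ is his number of menus. We ask how far this number can be lowered when everyone may be replicated. If his menus have $d$ alternatives each and his partner has at least $d^{m-1}$ menus, using $\ell<d^{m-1}$ replicas of the partner saves either $\lfloor\log_d\ell\rfloor$ replicas or one fewer. If both have $m$ binary menus, an explicit entangled rule survives $m-O(m^{7/8})$ replicas of both at once. With $\log_2m+O(\log\log m)$ such decision makers, an entangled rule survives $m-1$ replicas of everyone. For two random utility maximizers who each face all menus from $n$ alternatives, we give a version of the test that is exact with $\lfloor n/2\rfloor$ replicas of one of them, and not with fewer.

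## 1. Introduction

How many copies of a suspect must a judge imagine before no coordination can escape her? Can she manage with fewer if she also copies the accomplice? What if the cartel is large? Does it help to know that the suspects maximize utility? These questions concern the cost of testing for social independence, because the linear system she must solve grows exponentially with the number of copies.

Formally, a joint probabilistic choice rule is *separable* if it is a mixture, with menu-independent weights, of profiles of individual choice functions. It is *entangled* if it satisfies no-signaling but is not separable. Kashaev, Plávala, and Aguiar (2024), henceforth KPA, study two decision makers (DMs), Frodo and Sam. Their Theorem 1 says that a rule is separable if and only if it has a no-signaling extension to as many replicas of Sam as Sam has menus. We allow any *design* $k=(k_1,\dots,k_T)$, in which DM $t$ appears $k_t$ times. A design is *exact* if only separable rules extend to it.

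We first measure what a replica of one DM is worth in replicas of the other. Suppose that one DM has $m$ menus of size $d$ and the other has at least $d^{m-1}$ menus. Dropping $s$ of the $m$ replicas of the first requires at least $d^s$ replicas of the second, and fewer than $d^{s+1}$ are enough (Theorem 1). In particular, the count in KPA cannot be lowered at all if Frodo is not replicated and has at least $1+\log_2m_2$ menus, where $m_2$ is Sam's number of menus.

These examples exploit an imbalance between the DMs. One might hope for large savings when both have $m$ binary menus, and about $\log_2m$ replicas of each can indeed be dropped. However, we construct an entangled rule that extends to $m-O(m^{7/8})$ replicas of both DMs simultaneously (Theorem 2). No fixed fraction can therefore be saved. In a group of $\log_2m+O(\log\log m)$ such DMs, even one replica per DM cannot be saved (Theorem 3).

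Finally, we turn to the joint random utility model of Chambers, Masatlioglu, and Turansick (2024), with $n$ alternatives and all $2^n-1$ menus per DM. We require the replicas to satisfy the Block–Marschak inequalities and not to contradict one another. When only Sam is replicated, the number of replicas needed is exactly $\lfloor n/2\rfloor$ (Theorem 4 and Corollary 2).

**Literature Review.** That one replica per menu suffices goes back to Terhal, Doherty, and Schwab (2003) and Masanes, Acín, and Gisin (2006). Aubrun, Müller-Hermes, and Plávala (2022) show that this number is necessary if the other party may have an arbitrary state space. For choice rules, the closest lower bound we know comes from Vértesi, Pironio, and Brunner (2010). They violate a Bell inequality with $m$ binary settings per party whenever one party's detection rate exceeds $1/m$ and the other's is perfect. Sending the lossy particle to a random replica then shows that $(1,m-1)$ is not exact. Theorem 1 reaches this conclusion with exponentially fewer menus for Frodo. The analogous argument with two lossy detectors cannot reach $(m+1)/2$ replicas of each party, because a detection rate of $2/(m+1)$ always admits a local model (Massar and Pironio, 2003). Theorem 2 reaches $(1-o(1))m$.

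Zambrini Cruzeiro and Gisin (2026) and Yang and Qian (2026), building on Pironio (2014), give sharp cutoffs for a different test, which asks that every $K$ menus of Sam be separable from Frodo. Our upper bounds for unrestricted choice combine their cutoff with conditioning. An extension to $K$ replicas implies that their test is passed, so their lower bounds do not by themselves apply to replicas. We know of no earlier counterpart to the trade-off in Theorem 1 or to the lower bounds in Theorems 2(ii), 3, and 4.

Representing no-signaling rules by signed weights is standard (Abramsky and Brandenburger, 2011). Replica tests are versions of the relaxations of Sherali and Adams (1990), and our Lemmas 1 and 2 adapt familiar facts about those relaxations (see Chan et al., 2016). Our contribution lies in the examples to which we apply them.

**Roadmap.** Section 2 presents the framework and a small example. Section 3 settles the case of large menus. Section 4 states the main bounds, and Section 5 applies them to random utility. Section 6 concludes. Proofs are in the appendix.

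## 2. A Difficulty with Using Fewer Replicas: Hidden Negative Types

**Domain.** There are $T$ DMs, of whom the first two are Frodo ($t=1$) and Sam ($t=2$). DM $t$ has $m_t$ finite menus, indexed by $x\in\{1,\dots,m_t\}$. Until Section 5, every menu has at least two alternatives, labeled $0,1,\dots$.

A *type* $c^t$ picks an alternative $c^t(x)$ from each menu, and all types are allowed. Let $\mathcal C$ be the set of type profiles. Let $\mathbf 0$ be the profile in which everyone always picks $0$. For weights $\mu\in\mathbb R^{\mathcal C}$, put
$$
(A\mu)(y_1,\dots,y_T;x_1,\dots,x_T)=\sum_{c\in\mathcal C}\mu(c)\prod_{t}\mathbb 1\big(c^t(x_t)=y_t\big).
$$
A rule $\rho$ is separable if $\rho=A\nu$ for a probability distribution $\nu$.

A function $W:\mathcal C\to\mathbb R$ is *observable* if it is a linear combination of rows of $A$. Equivalently, it is a linear combination of products of indicators $\mathbb 1(c^t(x)=y)$ with at most one factor per DM. If $\rho=A\mu$, then $\rho(W)=\sum_c\mu(c)W(c)$ depends only on $\rho$. By Farkas' lemma, such a rule is separable if and only if $\rho(W)\ge0$ for every nonnegative observable $W$. These are the Bell inequalities of the domain.

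**Replicas.** A *design* is a vector $k=(k_1,\dots,k_T)$ of positive integers. Having $k_t=1$ means that DM $t$ is not replicated.

**Definition 1.** A rule $\rho$ is *$k$-marginalizable* if there is a joint choice rule for $k_t$ replicas of each DM $t$ such that:

1. summing out the choice of any replica gives a result that does not depend on that replica's menu (no-signaling);
2. keeping any one replica of each DM gives $\rho$.

The design $k$ is *exact* if every $k$-marginalizable rule is separable.

Separable rules are $k$-marginalizable for every $k$, since replicas can share a type. KPA's Theorem 1 says that $(1,m_2)$ is exact. Their "on average" variant defines the same test, as one sees by randomly permuting the replicas.

A *$k$-cell* is a subset of $\mathcal C$ obtained by prescribing the choices from at most $k_t$ menus of each DM $t$. The remaining menus are *free*.

**Lemma 1.** *A rule $\rho$ is $k$-marginalizable if and only if $\rho=A\mu$ for some weights $\mu$, possibly negative, that give every $k$-cell nonnegative total weight.*

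**A Simple Example.** Give Frodo three binary menus and Sam four, and consider the weights in Table 1.

| Frodo's type | Sam's type | Weight |
|:-:|:-:|:-:|
| 000 | 1000 | $1/4$ |
| 001 | 0100 | $1/4$ |
| 010 | 0010 | $1/4$ |
| 011 | 0001 | $1/4$ |
| 100 | 0000 | $1/4$ |
| 000 | 0000 | $-1/4$ |

*Table 1: Weights for an entangled rule that survives three replicas of Sam. A type is written as the list of its choices.*

Sam picks $1$ from his $j$th menu with probability $1/4$. When he does, Frodo acts as the type in row $j$, whichever menu he faces. Under separability, each of these four types of Frodo would have probability at least $1/4$. Frodo would then always pick $0$ from his first menu. He does so with probability $3/4$, so the rule is not separable.

Now take a $(1,3)$-cell that contains the last row. If Frodo's first menu is free, the cell contains the fifth row. Otherwise it contains row $j$, where $j$ is a free menu of Sam. The negative weight is always canceled, so three replicas detect nothing. All our examples use this mechanism.

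**Lemma 2.** *Let $W$ be nonnegative and observable, with $W(\mathbf 0)>0$. Let $Z$ be a set of profiles on which $W$ vanishes. If every $k$-cell that contains $\mathbf 0$ meets $Z$, then $|Z|\ge2$ and*
$$
\rho=\frac{1}{|Z|-1}\,A\Big(\sum_{z\in Z}\delta_z-\delta_{\mathbf 0}\Big)
$$
*is a $k$-marginalizable entangled rule. Here $\delta_z$ is the unit weight on $z$.*

## 3. A Characterization of Exact Designs for Large Menus

When menus are large, a choice can name a menu of another DM. Replicating several DMs then saves nothing.

**Proposition 1.** *A design is exact if $k_t\ge m_t$ for all but at most one $t$. If every menu has more than $\max_tm_t$ alternatives, no other design is exact.*

Any improvement on KPA must therefore use the sizes of the menus.

## 4. General Bounds on the Number of Replicas

### 4.1. The Exchange Rate between Replicas

**Theorem 1.** *Let $T=2$, and let each of Frodo's menus have $d$ alternatives. Let $1\le k_1\le m_1$ and $s=m_1-k_1$.*

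*(i) The design $(k_1,k_2)$ is exact if $k_2\ge d^{s+1}-(s+1)(d-1)$.*

*(ii) It is not exact if $k_2<d^{s}$ and $m_2\ge d^{m_1-1}$.*

*(iii) The design $(1,k_2)$ is not exact if $k_2<\min\{m_2,d^{m_1-1}\}$.*

If Frodo's menus are binary and only Sam is replicated, the least exact number of replicas thus lies between
$$
\min\{m_2,\,2^{m_1-1}\}\quad\text{and}\quad\min\{m_2,\,2^{m_1}-m_1\}.
$$
For instance, eleven binary menus for Frodo force a thousand replicas of a Sam who has a thousand menus. Solving (i) and (ii) for $k_1$ determines the trade-off to within one replica.

**Corollary 1.** *In the setting of Theorem 1, let $k_2<d^{m_1-1}\le m_2$. The least $k_1$ for which $(k_1,k_2)$ is exact is either $m_1-\lfloor\log_dk_2\rfloor$ or one more.*

### 4.2. Two DMs with the Same Number of Binary Menus

In Theorem 1(ii), Sam has enough menus to name Frodo's types one by one. The next result needs neither large menus nor this imbalance.

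**Theorem 2.** *Suppose that Frodo and Sam each have $m\ge2$ binary menus.*

*(i) No design with $k_1+k_2\le m$ is exact.*

*(ii) No design with $\max\{k_1,k_2\}\le m-11m^{7/8}$ is exact.*

*(iii) The design with $k_1=k_2=m+1-\lfloor\log_2(m+1)\rfloor$ is exact.*

By (i), KPA's design $(1,m)$ uses the smallest possible total number of participants. By (ii), which has content only for large $m$, the least exact symmetric design has $(1-o(1))m$ replicas of *each* DM.

The rule behind (ii) comes from a graph that links Frodo's menus to Sam's. Each profile with positive weight picks $1$ at the four corners of a four-cycle and $0$ elsewhere. No two menus have three common neighbors, and this yields a Bell inequality that the rule violates. The four-cycles are nevertheless spread so evenly that the menus left free by the replicas always contain one.

### 4.3. Many DMs

**Theorem 3.** *Suppose that each of $T\ge2$ DMs has $m\ge2$ binary menus.*

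*(i) If $\binom{T}{\lfloor T/2\rfloor}\ge Tm\ln m$, then $(m-1,\dots,m-1)$ is not exact.*

*(ii) For each $T$, this design is exact for all sufficiently large $m$.*

Let $T(m)$ be the least $T\ge2$ that satisfies the inequality in (i). Stirling's formula gives $T(m)=\log_2m+O(\log\log m)$. A counterexample for a subgroup is also one for the whole group (Lemma 3 in the appendix). Hence, however large the group is, an exact design gives fewer than $m$ replicas to fewer than $T(m)$ of its members. By (ii), $T(m)$ cannot be replaced by a constant.

## 5. Application: Joint Random Utility

**Setup.** DM $t$ now faces all nonempty subsets of a set $Y_t$ of $n_t\ge2$ alternatives. A rule is a *joint random utility* (RU) rule if it is a mixture of profiles in which every DM maximizes a strict preference order.

An order on $n$ alternatives is described by its *chain* $\emptyset=L_0\subset L_1\subset\dots\subset L_n$, where $L_i$ consists of the $i$ worst alternatives. A *step* is a pair $(M\setminus\{y\},M)$ with $y\in M$, and its *level* is $|M|$. The Block–Marschak polynomial of an individual rule $p$ at this step is
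$$
\sum_{M'\supseteq M}(-1)^{|M'\setminus M|}\,p(y;M').
$$
If $p$ maximizes an order, this equals $1$ when the step lies on the order's chain and $0$ otherwise. *Joint* Block–Marschak polynomials apply the same transformation to every participant.

**The test.** KPA's proof uses the fact that unrestricted individual rules form a product of simplices. This structure is unavailable for random utility in general. We replace it with an agreement condition.

**Definition 2.** A rule passes the *RU test* with design $k$ if it has an extension as in Definition 1 whose joint Block–Marschak polynomials

1. are nonnegative, and
2. vanish whenever two replicas of the same DM are assigned steps that lie on no common chain.

The design is *RU-exact* if only joint RU rules pass.

Every joint RU rule passes, since replicas can share a preference.

**Theorem 4.** *(i) A design is RU-exact if $k_t\ge\lfloor n_t/2\rfloor$ for all but at most one $t$.*

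*(ii) An RU-exact design is exact in the domain where each DM $t$ has $\lfloor n_t/2\rfloor$ binary menus.*

Part (ii) transfers the lower bounds in Theorems 2 and 3 to random utility.

**Corollary 2.** *Suppose that every DM has $n\ge4$ alternatives, and let $m=\lfloor n/2\rfloor$.*

*(i) With two DMs, $(1,k_2)$ is RU-exact if and only if $k_2\ge m$.*

*(ii) With two DMs, every RU-exact design has $k_1+k_2>m$ and $\max\{k_1,k_2\}>m-11m^{7/8}$.*

*(iii) With at least $T(m)$ DMs, $(\ell,\dots,\ell)$ is RU-exact if and only if $\ell\ge m$.*

With at most three alternatives, Theorem 4(i) requires no replication. This agrees with the characterizations in Chambers, Masatlioglu, and Turansick (2024) and Li (2021). Corollary 2(i) shows that each further pair of alternatives costs exactly one more replica.

## 6. Conclusions

Replicating several DMs can improve on the test of KPA, but the gains are limited. There are none when menus are large. With equally many binary menus, the saving per DM is a vanishing fraction for two DMs, and no common saving is possible in a group of logarithmic size. Imposing utility maximization on the full menu domain brings the count down to $\lfloor n/2\rfloor$.

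Three gaps remain. Theorem 1 determines $k_1$ to within one, but $k_2$ only to within a factor of $d$. The largest symmetric saving in Theorem 2 lies between orders $\log m$ and $m^{7/8}$. The threshold in our proof of Theorem 3(ii) grows as a tower of exponentials in $T$, whereas part (i) forces only exponential growth.

## Appendix A. Auxiliary Results and Proofs

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose that $\rho=A\mu$ and that $\mu$ is nonnegative on $k$-cells. The weights sum to one because $\rho$ is a rule. Let all replicas of each DM use the same type, and weight the profiles by $\mu$. Each resulting entry is the weight of a $k$-cell or of the empty set, so it is nonnegative. Both conditions of Definition 1 hold by linearity.

Conversely, take an extension and average it over permutations of the replicas of each DM. For every set $S$ containing at most $k_t$ menus of each DM $t$, it gives a distribution $P_S$ of the choices from $S$. By symmetry and no-signaling, these distributions are well defined and consistent under marginalization.

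Consider the products of indicators $\mathbb 1(c^t(x)=y)$ with $y\ne0$ that involve distinct pairs $(t,x)$, including the empty product. They form a basis of $\mathbb R^{\mathcal C}$. Define $\mu$, as a linear functional, on this basis. A product with at most $k_t$ factors for each $t$ receives its probability under the distributions $P_S$, and any other product receives $0$. The indicator of a $k$-cell that prescribes $S$ is a linear combination of basis products involving only menus in $S$. Its weight therefore equals its probability under $P_S$. Hence $\mu$ is nonnegative on $k$-cells and $A\mu=\rho$. ∎

*Proof of Lemma 2.* Every $z\in Z$ differs from $\mathbf 0$ at some menu. The cell that prescribes $0$ at that menu excludes $z$, so $|Z|\ge2$. The stated weights sum to one. They are nonnegative on $k$-cells, because a cell containing $\mathbf 0$ also contains a member of $Z$. Thus $\rho$ is a rule, and it is $k$-marginalizable by Lemma 1. It is not separable, since $\rho(W)=-W(\mathbf 0)/(|Z|-1)<0$. ∎

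### A.2. Enlarging and Reducing the Domain

**Lemma 3.** *A design that is not exact remains so if its entries are lowered, or if alternatives, menus, or DMs (with any numbers of replicas) are added.*

*Proof.* Take a counterexample $A\mu$ as in Lemma 1. Lowering $k$ only removes constraints. In a larger domain, keep the weights and let the choice from every new menu be $0$. A $k$-cell meets the embedded copy of $\mathcal C$ in a $k$-cell or not at all, so its weight is nonnegative.

New alternatives in old menus are chosen with probability zero. A separable representation of the new rule would give no weight to types that pick them. It would therefore restrict to a separable representation of the old rule. ∎

Call $W$ *$k$-certified* if it is a nonnegative combination of indicators of $k$-cells. By Lemma 1 and Farkas' lemma, $k$ is exact whenever every nonnegative observable function is $k$-certified.

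To *condition* on a set $S$ of menus is to write $W=\sum_z\mathbb 1(c|_S=z)W_z$, where $W_z$ results from substituting the choices $z$. If $W$ is nonnegative and observable, so is each $W_z$ on the remaining menus.

With one DM, a nonnegative observable function is $1$-certified. Indeed,
$$
\sum_xw_x(c(x))=\sum_x\Big(w_x(c(x))-\min_yw_x(y)\Big)+\sum_x\min_yw_x(y),\tag{1}
$$
and the last sum is the minimum of the function.

The next lemma is the dual form of the cutoff in Zambrini Cruzeiro and Gisin (2026, Theorem 1) and Yang and Qian (2026, Theorem 4.1). We include a proof.

**Lemma 4.** *Suppose that DMs $1,\dots,T-1$ have $N$ type profiles, and that their observable functions form a space $\mathcal L$ of dimension $D$. Every nonnegative observable $W$ is a sum of nonnegative observable functions, each depending on at most $N-D+1$ menus of DM $T$.*

*Proof.* Write $W=\sum_xw_x(\lambda,c^T(x))$, where $\lambda$ is the profile of the other DMs and $w_x(\cdot,y)\in\mathcal L$. Let $b_x(\lambda)=\min_yw_x(\lambda,y)$. Since $W\ge0$, we have $\sum_xb_x\ge0$. Lower $b_1$ so that $\sum_xb_x=0$.

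The cone $\Theta=\{\theta\ge0:\sum_x\theta_xb_x\in\mathcal L\}$ contains the vector of ones. It is cut out of the nonnegative orthant by $N-D$ linear equations, so its extreme rays have at most $N-D+1$ nonzero coordinates. Write the vector of ones as a sum of vectors $\theta$ on extreme rays. The corresponding functions $\sum_x\theta_x(w_x-b_x)$ are nonnegative and sum to $W$. They are observable because $\theta\in\Theta$. ∎

### A.3. Proof of Proposition 1

For sufficiency, condition on all menus of all DMs but the exceptional one, and apply (1).

For necessity, Lemma 3 reduces the claim to the design $(m_1-1,m_2-1)$ for two DMs. We may take Frodo's alternatives to be $0,\dots,m_2$ and Sam's to be $0,\dots,m_1$. For $1\le i\le m_1$ and $1\le j\le m_2$, put $F_{ij}=\mathbb 1(c^1(i)=j)$ and $G_{ij}=\mathbb 1(c^2(j)=i)$. Let
$$
W=1-\sum_{i,j}F_{ij}G_{ij}+\sum_{(i,j)\ne(i',j')}F_{ij}G_{i'j'}.
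$$
This function is observable, and $W(\mathbf 0)=1$. If the first sum equals $a$, the second is at least $a(a-1)$. Hence $W\ge(a-1)^2\ge0$.

A cell containing $\mathbf 0$ leaves free some menu $i$ of Frodo and some menu $j$ of Sam. It contains the profile with $c^1(i)=j$, $c^2(j)=i$, and all other choices $0$. There $W=0$, so Lemma 2 applies. ∎

### A.4. Proof of Theorem 1

**Part (i).** Let $W$ be nonnegative and observable. Condition on $k_1-1$ of Frodo's menus. His remaining $s+1$ menus have $N=d^{s+1}$ types and $D=1+(s+1)(d-1)$. Lemma 4 splits each conditioned function into terms that depend on at most $N-D+1\le k_2$ menus of Sam. Condition each term on those menus and apply (1). This uses one more menu of Frodo, so $W$ is $(k_1,k_2)$-certified.

**Parts (ii) and (iii).** We use the following lemma. Its Bell inequality adapts one in Pironio (2014, Theorem 4), with the answer to one large menu spread over several small ones.

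**Lemma 5.** *Let $\Lambda$ be a set of Frodo's types that pick $0$ from his first menu, and let Sam have one binary menu for each $\lambda\in\Lambda$. Suppose that, for every set $S$ of at most $k_1$ of Frodo's menus with $1\in S$, more than $k_2$ members of $\Lambda$ pick $0$ throughout $S$. Then $(k_1,k_2)$ is not exact.*

*Proof.* Let $\operatorname{dist}(c^1,\lambda)$ count the menus at which the two types differ. Define the observable function
$$
W=\mathbb 1\big(c^1(1)=0\big)+\sum_{\lambda\in\Lambda}c^2(\lambda)\big(\operatorname{dist}(c^1,\lambda)-1\big).
$$
Only a summand with $\lambda=c^1$ can be negative. It then equals $-1$, and the first term equals $1$. Thus $W\ge0$. Also, $W(\mathbf 0)=1$.

Take a cell containing $\mathbf 0$, and let $S$ be the set of Frodo's menus that it prescribes. If $1\notin S$, changing Frodo's first choice in $\mathbf 0$ gives a zero of $W$ in the cell. If $1\in S$, some $\lambda\in\Lambda$ picks $0$ throughout $S$ and labels a free menu of Sam. Let Frodo's type be $\lambda$, and let Sam pick $1$ only from menu $\lambda$. This is again a zero of $W$ in the cell. Lemma 2 applies. ∎

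For (ii), let $\Lambda$ consist of all $d^{m_1-1}$ types that pick $0$ from the first menu. Then $d^{m_1-|S|}\ge d^s>k_2$ of them pick $0$ throughout $S$. For (iii), the only set to consider is $S=\{1\}$, so any $k_2+1$ of these types will do. In both cases Lemma 3 covers Sam's additional menus and alternatives. ∎

### A.5. Proof of Theorem 2

**Part (i).** Apply Lemma 5 to the zero type and the $m-1$ types that pick $1$ from exactly one menu, which is not the first. Of these $m$ types, $m+1-|S|\ge m+1-k_1>k_2$ pick $0$ throughout $S$.

**Part (iii).** Put $s=\lfloor\log_2(m+1)\rfloor-1$. Then $m-s\ge2^{s+1}-(s+1)$, so Theorem 1(i) applies.

**Part (ii).** Let $q$ be the least power of two with $q^2\ge m$, so that $q<2\sqrt m$. Over the field $\mathbb F_q$, let
$$
\Gamma=\{(u,u^3):u\in\mathbb F_q\}.
$$
Form a bipartite graph on two copies of $\mathbb F_q^2$ by linking $x$ to $y$ when $x+y\in\Gamma$. Steps 1 and 2 recall classical properties of this curve (see Gold, 1968). Step 3 adapts to characteristic two an argument that Fitzpatrick et al. (2024) use to find rhombi.

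*Step 1: two distinct vertices on the same side have at most two common neighbors.* Let their sum be $(a,b)\ne(0,0)$. A common neighbor corresponds to a solution $u$ of $u^3+(u+a)^3=b$, that is, of $au^2+a^2u+a^3=b$. There is no solution if $a=0$, and there are at most two otherwise.

*Step 2: two sets of size $p$ on opposite sides are joined by at least $p^2/q-2p\sqrt q$ links.* The matrix $\big(\mathbb 1(x+y\in\Gamma)\big)_{x,y}$ is symmetric. The additive characters of $\mathbb F_q^2$ form an orthogonal basis of eigenvectors, with eigenvalues
$$
\gamma_{a,b}=\sum_u(-1)^{\operatorname{Tr}(au+bu^3)},
$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We have $\gamma_{0,0}=q$, and $\gamma_{a,0}=0$ for $a\ne0$. For $b\ne0$, expanding the square and using $\operatorname{Tr}(w)=\operatorname{Tr}(w^2)$ gives
$$
\gamma_{a,b}^2=\sum_v(-1)^{\operatorname{Tr}(av+bv^3)}\sum_u(-1)^{\operatorname{Tr}((bv+b^2v^4)u^2)}.
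$$
Squaring permutes $\mathbb F_q$, so the inner sum vanishes unless $bv+b^2v^4=0$. This equation has at most four roots, whence $|\gamma_{a,b}|\le2\sqrt q$.

Split the indicators of the two sets into constant and mean-zero parts. The constant parts contribute $p^2/q$ links. The mean-zero parts contribute at most $2p\sqrt q$ in absolute value.

*Step 3: sets $R_1,R_2$ on opposite sides, each of size at least $3q^{7/4}$, contain a four-cycle.* We may assume that both have the same size $r\ge3q^{7/4}$. Group the links between them by their sum in $\Gamma$. By Step 2, for some $z\in\Gamma$ the set $P=\{x\in R_1:x+z\in R_2\}$ has size
$$
p\ge\frac{r}{q^2}\big(r-2q^{3/2}\big)\ge3q^{3/2}.
$$
By Step 2 again, $P$ and $P+z$ are joined by at least $p\sqrt q>p$ links. Only $p$ of these have the form $(x,x+z)$. Hence there are distinct $x,x'\in P$ with $x+x'+z\in\Gamma$. Both $x$ and $x'$ are then linked to both $x+z$ and $x'+z$.

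*Step 4: the Bell inequality.* Label each DM's menus by $m$ distinct points of $\mathbb F_q^2$. Let $\alpha=\sum_xc^1(x)$ and $\beta=\sum_yc^2(y)$. Define the observable function
$$
W=4+4m(\alpha+\beta)-(4m+1)\alpha\beta+(4m+1)m^2\sum_{x+y\notin\Gamma}c^1(x)c^2(y).
$$
If the last sum is positive, then $W>0$, because $\alpha\beta\le m^2$. Otherwise, every menu at which Frodo picks $1$ is linked to every menu at which Sam picks $1$. There are three cases.

- If $\alpha\beta=0$, then $W\ge4$.
- If $\alpha=1$, then $W=4+4m-\beta>0$, and symmetrically if $\beta=1$.
- If $\alpha,\beta\ge2$, Step 1 forces $\alpha=\beta=2$, and then $W=0$.

Thus $W\ge0$ and $W(\mathbf 0)=4$. Moreover, $W$ vanishes on the set $Z$ of profiles that pick $1$ exactly at the corners of a four-cycle. A $k$-cell containing $\mathbf 0$ leaves free at least $11m^{7/8}>3q^{7/4}$ menus of each DM. By Step 3 it meets $Z$, and Lemma 2 applies. ∎

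### A.6. Proof of Theorem 3

**Part (i).** Label each DM's menus by $\mathbb Z_m$, and let $h=\lfloor T/2\rfloor$. For every set $U$ of $h$ DMs, draw $b_U\in\mathbb Z_m$ uniformly and independently. Say that $U$ *covers* $(x_1,\dots,x_T)\in\mathbb Z_m^T$ if $\sum_{t\in U}x_t=b_U$. The expected number of uncovered vectors is
$$
m^T(1-1/m)^{\binom Th}<m^T\exp\Big(-\tbinom Th/m\Big)\le1.
$$
Fix values $b_U$ for which every vector is covered.

A *selection* assigns one menu to each member of some set of DMs. It is *active* at $c$ if the choice from every selected menu is $1$. It is *good* if it involves a set $U$ of $h$ DMs and its menus sum to $b_U$. It is *bad* if it involves $h$ DMs and is not good, or if it involves $h+1$ DMs. Let $g$ be the number of good selections, and put
$$
W=1-\#\{\text{active good selections}\}+g\cdot\#\{\text{active bad selections}\}.
$$
This function is observable, and $W(\mathbf 0)=1$.

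Suppose that two distinct good selections are active. If they involve different sets of DMs, add to the first a menu that the second assigns to a DM outside the first. If they involve the same DMs, replace one menu of the first by a different menu that the second assigns to the same DM. The latter operation changes the sum. In both cases we obtain an active bad selection. Hence $W\ge0$.

An $(m-1,\dots,m-1)$-cell containing $\mathbf 0$ leaves free a menu $x_t$ of each DM. Let $U$ cover $(x_1,\dots,x_T)$. The profile that picks $1$ exactly from the menus $x_t$ with $t\in U$ lies in the cell. It activates one good selection and no bad one, so $W=0$ there. Lemma 2 applies.

**Part (ii).** Put $a_1=2$ and $a_{T+1}=2^{Ta_T}+1$. We claim that, if each of $T$ DMs has at least $a_T$ binary menus, every nonnegative observable function is a nonnegative combination of indicators of cells that leave free a menu of every DM.

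For $T=1$, this follows from (1). For $T+1$ DMs, condition on all but $a_T$ menus of each of the first $T$. Lemma 4 splits each resulting function into terms that depend on at most $2^{Ta_T}<a_{T+1}$ menus of the last DM. Condition each term on those menus, and apply the induction hypothesis to the first $T$ DMs. This proves the claim, and with it exactness for $m\ge a_T$. ∎

### A.7. Proof of Theorem 4

We use the flow interpretation of Block–Marschak polynomials due to Fiorini (2004). A step $(L,L')$ *leaves* $L$ and *enters* $L'$. A real function on steps is a *flow* if, at each set other than $\emptyset$ and $Y$, its sum over entering steps equals its sum over leaving steps.

Suppose that the menu sums $\sum_{y\in M}p(y;M)$ of an array $p$ all equal $a$. Then its Block–Marschak polynomials form a flow whose total on each level is $a$. To see this, let $\Delta(L)$ be the entering sum minus the leaving sum at $L$. Möbius inversion gives
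$$
\sum_{L\supseteq M}\Delta(L)=\sum_{y\in M}p(y;M)=a
$$
for every nonempty $M$. Hence $\Delta(Y)=a$, and downward induction gives $\Delta(L)=0$ for all other nonempty $L$.

By no-signaling, the joint polynomials of an extension are therefore flows in each argument. Summing an argument over the steps of any one level removes that replica.

**Lemma 6.** *Consider one DM with $n\ge2$ alternatives, and let $m=\lfloor n/2\rfloor$. Let $Q(e_1,\dots,e_m)$ be symmetric, a flow in each argument, and zero whenever two arguments lie on no common chain. For an order $\sigma$, let $\nu(\sigma)$ be the value of $Q$ at the steps of $\sigma$ on levels $2,4,\dots,2m$. Then the one-argument marginal $Q_1$ satisfies*
$$
Q_1(e)=\sum_{\sigma:\ e\text{ lies on the chain of }\sigma}\nu(\sigma).\tag{2}
$$

*Proof.* If steps on levels $2,4,\dots,2m$ lie pairwise on common chains, they specify nested sets $L_1\subset\dots\subset L_{2m}$. Since $2m\ge n-1$, they belong to exactly one order. On all other tuples from these levels, $Q$ vanishes. Consequently, the marginals of $\nu$ on one even level and on two even levels are given by $Q_1$ and by the two-argument marginal $Q_2$. This proves (2) on even levels.

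Let $e=(L,L')$ have odd level $i$, with $1<i<n$. Then $m\ge2$, and the right side of (2) is
$$
\sum_{f\text{ enters }L}\ \sum_{f'\text{ leaves }L'}Q_2(f,f')=\sum_{f\text{ leaves }L}\ \sum_{f'\text{ enters }L'}Q_2(f,f'),
$$
where we used the flow property in both arguments. All steps in the last sum have level $i$. Distinct steps on the same level lie on no common chain, so the sum equals $Q_2(e,e)$. For the same reason,
$$
Q_1(e)=\sum_{f\text{ on level }i}Q_2(e,f)=Q_2(e,e).
$$

If $i=1$, the right side of (2) is the sum of $Q_1$ over steps leaving $L'$. It equals $Q_1(e)$ because $e$ is the only step entering $L'$. If $i=n$ is odd, the right side is the sum of $Q_1$ over steps entering $L$. It equals $Q_1(e)$ because $e$ is the only step leaving $L$. ∎

**Part (i).** Let $\rho$ pass the RU test, and let the exceptional DM be $t=1$. Symmetrize the extension and remove surplus replicas, so that $k_1=1$ and $k_t=\lfloor n_t/2\rfloor$ for $t\ge2$. Both operations preserve the conditions in Definition 2.

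Apply Lemma 6 to each DM $t\ge2$ in turn, holding all other arguments fixed. The joint Block–Marschak polynomial of $\rho$ at $(e^1,\dots,e^T)$ becomes
$$
\sum_{\sigma_2,\dots,\sigma_T}v_{\sigma_2,\dots,\sigma_T}(e^1)\prod_{t\ge2}\mathbb 1\big(e^t\text{ lies on the chain of }\sigma_t\big).
$$
Each $v_{\sigma_2,\dots,\sigma_T}$ is obtained from the polynomials of the extension by fixing every argument except Frodo's. It is therefore a nonnegative flow in an acyclic network, and hence a nonnegative combination of indicators of chains. Möbius inversion now writes $\rho$ as a nonnegative combination of rules that maximize profiles of orders. The weights sum to one because $\rho$ is a rule.

**Part (ii).** Suppose that $k$ is not exact for $\lfloor n_t/2\rfloor$ binary menus, and take a counterexample $A\mu$ as in Lemma 1. Associate an order with each binary type $c^t$ as follows. List the alternatives as $1,\dots,n_t$ from worst to best, and swap $2j-1$ with $2j$ exactly when $c^t(j)=1$. Let all replicas of each DM maximize the associated order, and weight the profiles by $\mu$.

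In these orders, $L_i$ does not depend on $c^t$ when $i$ is even or $i=n_t$. Each remaining set $L_{2j-1}$ depends only on $c^t(j)$. The indicator of any step is therefore one of $0$, $1$, $c^t(j)$, or $1-c^t(j)$. Every joint Block–Marschak polynomial of the extension is then the $\mu$-weight of a $k$-cell or of the empty set. It is nonnegative, and it vanishes if two replicas of one DM receive steps on no common chain.

The entries of the extension are sums of these polynomials, so they are nonnegative as well. Normalization, no-signaling, and equality of the marginals across replicas hold by linearity. The marginal rule thus passes the RU test. On the menus $\{2j-1,2j\}$, however, it coincides with $A\mu$ after relabeling. It is therefore not separable, and in particular not a joint RU rule. ∎
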